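\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\overline{R}}
\newcommand{\bv}{\overline{v}}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{A Paradox of Differential Pricing:\\ Exact Worst-Case Losses for ISPs\\ in a Model with Sticky Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altman, Caron and Kesidis found numerically that competing Internet service providers (ISPs) gain from pricing two applications separately, almost regardless of the level of competition. We determine how much of this conclusion can be guaranteed in their model, extended to $K$ applications. Demand is linear, and an ISP's share of customers is inversely proportional to a weighted mean of its prices. There are $n\ge2$ ISPs and $m$ content providers per application, and we consider non-degenerate pure equilibria. Let $\nu=n+(n-1)/(2m+1)$. Over all demands and weights, the worst-case ratio of the ISPs' best non-neutral revenue to their neutral revenue is exactly $\nu^{-2(K-1)}$. When the weights distort relative traffic volumes by a factor of at most $\rho$, and $K$ is unrestricted, it is exactly $(\frac{\nu+1}{2\nu})^3(\rho_0/\rho)^{\nu-1}$ for every $\rho\ge\rho_0=\frac{(\nu+1)^2}{\nu(\nu-1)}$. Both bounds are approached by markets with one such equilibrium in each regime. With the weights and parameters of the original experiment, eleven or more ISPs lose about $63\%$ of their revenue.
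\end{abstract}

\section{Introduction}

One question in the net neutrality debate is whether an ISP may charge different prices for the traffic of different applications. It is usually taken for granted that ISPs would profit from this freedom, and that the dispute is over the cost to users and content providers (CPs).

Altman, Caron and Kesidis \cite{ack} studied this question in a usage-priced game with ``sticky'' customers. They showed that a regulated side payment can hurt the providers who receive it. For application neutrality they found no such paradox. In their experiments, ISPs and web CPs gained from differential pricing, peer-to-peer (P2P) CPs lost, and the ISPs' relative gain hardly depended on the number of competitors.

In this paper we show that differential pricing has a paradox of its own, and we compute its exact size. Customers compare ISPs through a weighted mean of their prices. Revenue from an application with too little weight then acts like a side payment: it makes every customer more valuable, and ISPs cut their other prices to win customers. Once one application is carried for free, the same thing can happen to the next, and the losses multiply.

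Our results concern pure equilibria in which ISP revenues and CP prices are positive. The first three assume linear demand, $n\ge 2$ ISPs and the same number of CPs for each application.
\begin{itemize}
\item With $K$ applications and arbitrary weights, the fraction of their neutral revenue that ISPs keep at their \emph{best} equilibrium can be exponentially small in $K$. Theorem~\ref{thm:K} gives the exact worst case. With five applications and two providers of each type, it is below $0.2\%$.
\item If the weights distort relative traffic volumes by a factor of at most $\rho$, this fraction can be exponentially small in $n$. Theorem~\ref{thm:rho} gives the exact worst case for all $\rho$ above a threshold $1+O(1/n)$. With $\rho=2$ and ten providers of each type, it is about $0.35\%$.
\item In the experiment of \cite{ack} itself, any $n\ge11$ ISPs keep exactly $45/121$ of their neutral revenue, while all CPs gain (Theorem~\ref{thm:two}).
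\item If CP prices are fixed, the exponent of $\rho$ is the same for all log-concave total demands and for non-linear ways of combining prices (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:setup} describes the model, and section~\ref{sec:nn} finds its non-neutral equilibria. The worst-case bounds are proved in section~\ref{sec:paradox}. Section~\ref{sec:two} returns to web and P2P traffic, and section~\ref{sec:concl} concludes.

\subsection{Related Work}

The model comes from \cite{ack}, which builds on \cite{six}. For competing ISPs and two applications, \cite{ack} derives the first-order conditions for an interior symmetric equilibrium and compares revenues numerically. Kesidis \cite{kes} extends the side-payment analysis to other demands, without multiple applications or customer migration. Studies of zero-rating with several ISPs, such as \cite{bayat}, concern agreements between ISPs and CPs. Here ISPs carry traffic for free although nobody pays them to.

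It is well known that price discrimination can lower profits in oligopoly \cite{tv,holmes,corts}. Bliss \cite{bliss} and Armstrong and Vickers \cite{av} reduce competition for one-stop shoppers to a Ramsey pricing problem, and Lemma~\ref{lem:group} adapts this idea. Closest to our mechanism are the models of loss leading of Johnson \cite{johnson}, whose shoppers mispredict their purchases, and of Inderst and Obradovits \cite{io}, whose shoppers respond to relative price differences. We therefore claim no novelty for the qualitative effect. Our contribution is the cascade across applications and its exact worst case.

Worst-case comparisons are known in neighboring settings. For a monopolist, who cannot lose from discrimination, Bergemann, Castro and Weintraub \cite{bcw} bound the gain. Harks and von Falkenhausen \cite{hf} show that a favorable price shock in a multimarket Cournot game with affine prices costs a firm at most a quarter of its profit. We know of no earlier tight bound on the loss studied here.

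\section{Problem set-up}
\label{sec:setup}

\subsection{Demand Response and Customer Stickiness}

There are $n\ge2$ ISPs and $K\ge1$ applications, each served by its own group of $m\ge1$ CPs. Every user chooses one ISP, and one CP per application. A user who pays $p\ge0$ to the ISP and $q\ge0$ to the CP for application $k$ consumes
\[
d_k\,(v_k-p-q)_+ ,\qquad d_k,v_k>0,
\]
where $x_+=\max(x,0)$. In the notation of \cite{ack}, $v_k=p_{k\sf max}$. Each provider maximizes its revenue.

In the \emph{non-neutral} setting, an ISP chooses any tariff $\p=(p_1,\dots,p_K)\ge0$. In the \emph{neutral} setting, its $K$ prices must be equal. Users summarize a tariff by the combined price
\[
I(\p)=\sum_k w_kp_k,\qquad w_k>0,\quad \sum_k w_k=1 .
\]
An ISP's share of the users is proportional to $1/I(\p)$. Independently, a CP's share within its group is proportional to $1/q$. If some members of a group have a null (combined) price, they split the users equally. The game of \cite[section~4]{ack} is the case $K=2$, with particular weights that we recall in section~\ref{sec:two}.

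The game has degenerate equilibria, for instance those in which all ISPs charge nothing. Throughout, a \emph{Nash equilibrium point} (NEP) means a pure equilibrium in which every ISP has positive revenue and every CP charges a positive price. We do not assume symmetry. We write $R$ for total ISP revenue at a non-neutral NEP, and $R_0$ for the same at a neutral NEP.

Application $k$ has traffic volume $d_kv_k$ at null prices. Its normalized weight per unit of traffic is
\[
r_k:=\frac{w_k/(d_kv_k)}{\min_l w_l/(d_lv_l)} .
\]
We number the applications so that $1=r_1\le\dots\le r_K$, and call $r_K$ the \emph{bias}. A bias of $1$ means that weights are proportional to traffic. Finally, let
\begin{gather*}
\mu_k:=d_kv_k^2,\qquad M:=\sum_k\mu_k,\qquad c:=\frac m{m+1},\qquad \theta:=\frac{nc^2}{(n+c)^2},\\
\bR:=\theta M,\qquad \kappa:=\frac{n+c}{1+c},\qquad \nu:=2\kappa-1=n+\frac{n-1}{2m+1}.
\end{gather*}

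\subsection{Best Responses within a Group}

Consider one group of $\ell$ providers, and fix the prices of all other groups. Let $f(a)$ be the revenue per customer of a member who plays $a$, and let $I(a)$ be its combined price (for a CP, its price). The function $f$ is common to the group. If the rivals of member $i$ have positive combined prices, its revenue is
\begin{equation}\label{eq:payoff}
\frac{f(a_i)}{1+I(a_i)S_i},\qquad S_i:=\sum_{j\ne i}\frac1{I(a_j)} .
\end{equation}

\begin{lemma}\label{lem:group}
Suppose $f(a_i)>0$ and $I(a_i)>0$ for all $i$. All members play best responses iff they have a common value $I^*$ of $I$, a common value $f^*$ of $f$, and each $a_i$ maximizes $f-\lambda I$, where $\lambda=(1-1/\ell)f^*/I^*$.
\end{lemma}

\begin{proof}
We use the usual exchange argument for symmetric supermodular games (see \cite{vives}). Write $I_i=I(a_i)$. Under best responses, $i$ does not gain by playing $a_j$, nor $j$ by playing $a_i$. Multiplying these two inequalities gives
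\[
(1+I_jS_i)(1+I_iS_j)\ge(1+I_iS_i)(1+I_jS_j),
\]
that is, $(I_j-I_i)(S_i-S_j)\ge0$. Since $S_i-S_j=1/I_j-1/I_i$, this forces $I_i=I_j$. The same two inequalities then give $f(a_i)=f(a_j)$.

Given common values, an action $a$ is not a profitable deviation iff $f(a)/(1+(\ell-1)I(a)/I^*)\le f^*/\ell$. This is the inequality $f(a)-\lambda I(a)\le f^*-\lambda I^*$.
\end{proof}

Suppose all ISPs charge $p_k<v_k$ for application $k$. Its CPs then have $f(x)=d_kx(v_k-p_k-x)_+$, and each can secure a positive revenue against positive prices. By Lemma~\ref{lem:group}, positive CP prices are mutual best responses iff they share a value $q_k$ with $2q_k=v_k-p_k-(1-1/m)(v_k-p_k-q_k)$. Equivalently,
\begin{equation}\label{eq:cp}
q_k=(1-c)(v_k-p_k).
\end{equation}
Demand is then $cd_k(v_k-p_k)$. Both demand and CP revenue decrease with $p_k$.

\subsection{Neutral Setting}
\label{sec:neutral}

At a neutral NEP, all ISPs charge the same price $p>0$ by Lemma~\ref{lem:group}. Let $A=\{k:v_k>p\}$. Equation \eqref{eq:cp} holds for $k\in A$. The other applications have no demand at ISP prices near $p$, because CP prices are positive. So $f(x)=x\sum_Ad_k(v_k-q_k-x)$ near $p$, and $f(p)=R_0$. The condition $f'(p)=\lambda$ reads $R_0=np^2\sum_Ad_k$. Since also $R_0=cp\sum_Ad_k(v_k-p)$, we get
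\begin{equation}\label{eq:neutral}
p=\frac c{n+c}\,\frac{\sum_Ad_kv_k}{\sum_Ad_k},\qquad
R_0=\theta\,\frac{(\sum_Ad_kv_k)^2}{\sum_Ad_k}\ \le\ \bR ,
\end{equation}
where the last step is the Cauchy--Schwarz inequality.

Conversely, define $p$ by \eqref{eq:neutral} with $A=\{1,\dots,K\}$, suppose $p<\min_kv_k$, and define CP prices by \eqref{eq:cp}. Then $\lambda=(n-1)p\sum_kd_k$, and
\begin{equation}\label{eq:neutralbr}
f(x)-\lambda x=x(2p-x)\sum_kd_k\qquad\text{for }0\le x\le\min_k(v_k-q_k).
\end{equation}
No deviation in this range is profitable. If all $v_k$ are equal, higher prices earn nothing. In that case there is exactly one neutral NEP, and $R_0=\bR$.

\section{Non-neutral setting}
\label{sec:nn}

For $t>0$, define
\begin{gather*}
u_k(t):=(1-r_k/t)_+,\qquad \varphi(u):=\kappa u^2-u,\\
F(t):=\sum_k\mu_k\,\varphi(u_k(t)),\qquad Q(t):=\sum_k\mu_k\,u_k(t)^2 .
\end{gather*}

\begin{theorem}\label{thm:all}
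The non-neutral NEPs correspond one-to-one to the roots $t>1$ of $F$. At the NEP with root $t$, every ISP charges
\begin{equation}\label{eq:prices}
p_k=\frac{c\,v_k}{1+c}\,u_k(t),
\end{equation}
CP prices are given by \eqref{eq:cp}, and $R=\theta\kappa^2Q(t)$.
\end{theorem}

Thus a single scalar equation describes all NEPs, including those at which some applications are carried for free.

\begin{proof}
Consider a NEP. No ISP charges $v_k$ or more for application $k$: resetting that price to $0$ would preserve $f>0$ and lower $I$, which raises \eqref{eq:payoff}. So every CP can secure a positive revenue, and therefore has one. By Lemma~\ref{lem:group}, the CPs of application $k$ share a price $q_k$. By the same lemma, every ISP's tariff maximizes
\[
\sum_k\big[d_kx_k(v_k-q_k-x_k)_+-\lambda w_kx_k\big]
\]
over $\mathbf x\ge0$, where $\lambda>0$ satisfies
\begin{equation}\label{eq:lambda}
\lambda I(\p)=(1-1/n)R .
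\end{equation}
The maximizer is unique, namely
\begin{equation}\label{eq:ramsey}
p_k=\tfrac12\,(v_k-q_k-\lambda w_k/d_k)_+ .
\end{equation}
Hence all ISPs use the same tariff, and \eqref{eq:cp} holds. Conversely, Lemma~\ref{lem:group} shows that \eqref{eq:cp}, \eqref{eq:lambda} and \eqref{eq:ramsey} define a NEP whenever $\lambda>0$, $\p\neq0$ and $p_k<v_k$ for all $k$.

It remains to solve these equations. Given \eqref{eq:cp}, equation \eqref{eq:ramsey} is equivalent to $(1+c)p_k=(cv_k-\lambda w_k/d_k)_+$. This is \eqref{eq:prices} with $t=cd_1v_1/(\lambda w_1)$. It implies $p_k<v_k$, and $\p\ne0$ iff $t>1$. Moreover, \eqref{eq:ramsey} gives
\[
\lambda I(\p)=\sum_kd_kp_k(v_k-q_k-2p_k)=R-\sum_kd_kp_k^2 .
\]
So \eqref{eq:lambda} says that $R=n\sum_kd_kp_k^2$, which equals $\theta\kappa^2Q(t)$. Since $R=c\sum_kd_kp_k(v_k-p_k)$, this condition is $(1+c)\sum_k\mu_ku_k=(n+c)\sum_k\mu_ku_k^2$, or $F(t)=0$.
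\end{proof}

The function $\varphi$ is negative on $(0,1/\kappa)$ and positive on $(1/\kappa,1]$. On $[0,1]$, its minimum is $\varphi(1/(2\kappa))=-1/(4\kappa)$ and its maximum is $\varphi(1)=\kappa-1>0$. Let
\[
t_0:=\frac{\kappa}{\kappa-1}=\frac{\nu+1}{\nu-1},\qquad\text{so that}\quad u_1(t_0)=1/\kappa .
\]
Then $F<0$ on $(1,t_0)$, while $F(t)\to(\kappa-1)M$ as $t\to\infty$. Hence $F$ has a largest root $t^*$, and
\begin{equation}\label{eq:tstar}
t^*\ge t_0,\qquad F\ge0\ \text{ on }[t^*,\infty).
\end{equation}
As $Q$ is increasing, this root gives the best NEP for the ISPs. We denote its revenue by $R^*$, so that $R^*/\bR=\kappa^2Q(t^*)/M$.

\begin{corollary}\label{cor:upper}
Every non-neutral NEP has $R\le\bR$, with equality iff the bias is $1$. For fixed demands and weights and all large enough $n$, the non-neutral NEP is unique, and every application with $r_k>1$ is carried for free.
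\end{corollary}

\begin{proof}
At a root of $F$ we have $\kappa^2Q=(\sum_k\mu_ku_k)^2/Q\le M$ by Cauchy--Schwarz, with equality iff all $u_k$ are equal. If the bias is $1$, then $t_0$ is the only root above $1$. Otherwise, let $r$ be the least $r_k$ above $1$. For large $n$ we have $t_0<r$, and $F\ge\mu_1\varphi(1-1/r)-M/(4\kappa)>0$ on $[r,\infty)$. On $(1,r)$ the only root is $t_0$.
\end{proof}

With bias $1$, and a neutral NEP that serves all applications, the ratio $R/R_0$ is at least $1$ and does not depend on $n$ or $m$. So the behavior observed in \cite{ack} holds exactly for unbiased weights.

\section{The paradox of differential pricing}
\label{sec:paradox}

We now bound $R^*/\bR$ from below. By \eqref{eq:neutral}, each such bound also holds for $R^*/R_0$, at every neutral NEP.

Our matching examples are all of one kind. Say that a market \emph{collapses} if $r_k\ge t_0$ for all $k\ge2$ and $F>0$ on $(t_0,\infty)$. Then $t_0$ is the only root above $1$. The non-neutral NEP is unique, only application $1$ is charged for, and $R=\theta\mu_1$.

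Any numbers $\mu_k>0$ and $1=r_1\le\dots\le r_K$ are realized by the market with $v_k=1$, $d_k=\mu_k$ and $w_k\propto\mu_kr_k$. If this market collapses, then by subsection~\ref{sec:neutral} each setting has exactly one NEP, and
\begin{equation}\label{eq:collapse}
R/R_0=\mu_1/M .
\end{equation}

\subsection{Bounded number of applications}

\begin{theorem}\label{thm:K}
Fix $n\ge2$, $m\ge1$ and $K\ge1$. For all linear demands and all weights,
\[
R^*\ \ge\ \nu^{-2(K-1)}\,\bR .
\]
For every $\varepsilon>0$, there is a market with $K$ applications and exactly one NEP in each setting such that $R/R_0<\nu^{-2(K-1)}+\varepsilon$.
\end{theorem}

Each additional application can therefore divide the ISPs' revenue ratio by almost $\nu^2$, which exceeds $n^2$.

\begin{proof}
Write $M_l=\mu_1+\dots+\mu_l$. Let $j$ be the largest index with $u_j(t^*)\ge1/(2\kappa)$. It exists because $u_1(t^*)\ge1/\kappa$.

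For each $l>j$, there is $t>t^*$ with $u_l(t)=1/(2\kappa)$. At this $t$, the applications $k>l$ have $\varphi(u_k(t))\le0$. So \eqref{eq:tstar} gives
\[
0\le F(t)\le(\kappa-1)M_{l-1}-\frac{\mu_l}{4\kappa}.
\]
Since $1+4\kappa(\kappa-1)=\nu^2$, this says $M_l\le\nu^2M_{l-1}$. Hence $M_j\ge\nu^{-2(K-j)}M$. If $j=1$, then $\kappa^2Q(t^*)\ge M_1$. If $j\ge2$, then $\kappa^2Q(t^*)\ge M_j/4\ge M_j/\nu^2$. The bound follows in both cases.

For the examples, we add applications one at a time. A market with one application collapses. Take a collapsing market with function $F$ and total mass $M$, and fix any $0<\mu<(\nu^2-1)M$. Then $\mu/(4\kappa)<(\kappa-1)M=\lim_{t\to\infty}F(t)$. So there is an $r$, larger than $t_0$ and all existing $r_k$, with $F>\mu/(4\kappa)$ on $[r,\infty)$.

Add an application with parameters $(\mu,r)$. This leaves $F$ unchanged below $r$ and lowers it by at most $\mu/(4\kappa)$ elsewhere, so the new market collapses too. The total mass has been multiplied by a factor as close to $\nu^2$ as we wish. After $K-1$ steps, \eqref{eq:collapse} gives the claim.
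\end{proof}

\subsection{Bounded bias}

These examples use very large biases. We now bound the bias instead of the number of applications. Define
\[
z:=\frac{2\nu}{\nu+1}\in(1,2),\qquad \rho_0:=\frac{(\nu+1)^2}{\nu(\nu-1)} .
\]

\begin{theorem}\label{thm:rho}
Fix $n\ge2$, $m\ge1$ and $\rho\ge\rho_0$, and let
\[
W:=\Big(\frac{\nu+1}{2\nu}\Big)^{3}\Big(\frac{\rho_0}{\rho}\Big)^{\nu-1}.
\]
Every market with linear demands and bias at most $\rho$ has $R^*\ge W\bR$. For every $\varepsilon>0$, there is a market with finitely many applications, bias $\rho$ and exactly one NEP in each setting such that $R/R_0<W+\varepsilon$.
\end{theorem}

So ISPs keep more than an eighth of their revenue at their best NEP as long as the bias is at most $\rho_0=1+3/\nu+O(\nu^{-2})$. Any fixed bias above $1$ can leave them a fraction that is exponentially small in $n$.

Both halves of the proof use the functions
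\begin{align*}
G(t)&:=t^2Q(t)=\sum_k\mu_k(t-r_k)_+^2,\\
H(t)&:=t^2F(t)=\sum_k\mu_k\big[\kappa(t-r_k)_+^2-t\,(t-r_k)_+\big]=\kappa G(t)-\tfrac12\,tG'(t).
\end{align*}
Note that $G$ is continuously differentiable.

\begin{proof}[Proof of the lower bound]
Set
\[
b:=\max\Big(\rho,\ \frac{\nu+1}{\nu}\,t^*\Big),\qquad t_1:=\frac{\nu}{\nu+1}\,b,\qquad t_2:=\frac{2\nu+1}{2\nu}\,b .
\]
Then $t^*\le t_1<b<t_2$, and $r_k\le b$ for all $k$. By \eqref{eq:tstar}, $H(t_1)\ge0$ and $H(t_2)\ge0$. We first bound $Q(t_1)$, and then pass from $t_1$ to $t^*$.

As a polynomial in $r$, the expression $\kappa(t_2-r)^2-t_2(t_2-r)$ has roots $t_2$ and $(1-1/\kappa)t_2$, whose sum is $t_1+b$. It therefore equals $\kappa[(t_1-r)(b-r)-E]$, where
\[
E:=(t_2-t_1)(t_2-b)=\frac{3\nu+1}{4\nu^2(\nu+1)}\,b^2 .
\]
Thus $H(t_2)\ge0$ gives the first inequality in
\begin{align*}
EM&\le\sum_k\mu_k(t_1-r_k)(b-r_k)\le\sum_k\mu_k(t_1-r_k)_+(b-r_k)\\
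&=G(t_1)+\frac{t_1}\nu\sum_k\mu_k(t_1-r_k)_+\le\Big(1+\frac\kappa\nu\Big)G(t_1).
\end{align*}
The equality uses $b-t_1=t_1/\nu$, and the last step is $H(t_1)\ge0$. Since $1+\kappa/\nu=(3\nu+1)/(2\nu)$, we obtain $G(t_1)\ge Mb^2/(2\nu(\nu+1))$. Equivalently,
\[
\kappa^2Q(t_1)\ge z^{-3}M .
\]

Next, $Q(t)/t^{\nu-1}=G(t)/t^{2\kappa}$ has derivative $-2H(t)/t^{2\kappa+1}$, which is non-positive on $[t^*,\infty)$. So $Q(t^*)\ge(t^*/t_1)^{\nu-1}Q(t_1)$. Either $t^*/t_1=1$, or $b=\rho$ and $t^*/t_1\ge t_0/t_1=\rho_0/\rho$. In both cases $\kappa^2Q(t^*)\ge WM$.
\end{proof}

\begin{proof}[Proof of tightness]
We first use a continuum of applications, described by a measure $\mu$ on the values of $r$. Sums over $k$ become integrals. Let $t_1:=\nu\rho/(\nu+1)$, so that $t_1/t_0=\rho/\rho_0\ge1$, and let $L:=z(t_1/t_0)^{\nu-1}$. Define $\mu$ on $[1,\rho]$ by
\[
\mu([1,r])=\begin{cases}
1,&1\le r<t_0,\\
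z\,(r/t_0)^{\nu-1},&t_0\le r\le t_1,\\
L,&t_1\le r<\rho,\\
z^2L,&r=\rho .
\end{cases}
\]
It has mass $1$ at $r=1$, and total mass $z^2L=1/W$.

\emph{Step 1: $H\ge0$ on $[t_0,\infty)$.} We have $G''(t)=2\mu([1,t])$ away from the atoms, and $G(t)=(t-1)^2$ on $[1,t_0]$. It follows that
\[
G(t)=\kappa^{-2}t^2(t/t_0)^{\nu-1}\qquad\text{on }[t_0,t_1].
\]
Indeed, both sides have value $t_0^2/\kappa^2$ and slope $2t_0/\kappa$ at $t_0$, and both have second derivative $2z(t/t_0)^{\nu-1}$. So $G$ is a multiple of $t^{2\kappa}$, and $H=0$, on this interval.

For $t\ge t_1$, the mass on $[1,t_1]$ contributes to $H$ a quadratic with leading coefficient $(\kappa-1)L$. At $t_1$, its value is $0$ and its slope is $\frac12\nu G'(t_1)-t_1L=0$. It therefore equals $(\kappa-1)L(t-t_1)^2$, which settles the range $t_1\le t\le\rho$.

For $t=\rho+y$ with $y\ge0$, put $\delta:=\rho-t_1=\rho/(2\kappa)$. Adding the atom at $\rho$, and using $\kappa(z-1)=\kappa-1$, we find
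\begin{align*}
H(t)&=(\kappa-1)L(y+\delta)^2+(z^2-1)L\big[(\kappa-1)y^2-2\kappa\delta y\big]\\
&=(\kappa-1)L\,(zy-\delta)^2\ \ge\ 0 .
\end{align*}

\emph{Step 2: a finite market that collapses.} Add a mass $\eta>0$ at $r=1$. For $t>t_0$, this raises $F(t)$ by
\[
\eta\,\varphi(1-1/t)\ \ge\ \eta\Big(\frac1{t_0}-\frac1t\Big)\ \ge\ \frac{\eta\,\min(t-t_0,1)}{t_0(t_0+1)} .
\]
Next, cut $(t_0,t_1]$ into finitely many intervals of length at most $h$, and move the mass of each interval to its right endpoint. The function $r\mapsto\varphi((1-r/t)_+)$ is $\nu$-Lipschitz and vanishes for $r\ge t$. Also, $\mu$ has a bounded density on $(t_0,t_1]$. So the move changes $F(t)$ by at most $Bh\min(t-t_0,1)$, with $B$ independent of $t$ and $h$.

For small $h$, we thus have $F>0$ on $(t_0,\infty)$. There are now finitely many atoms, and all but the first lie in $[t_0,\rho]$. The corresponding market collapses, and \eqref{eq:collapse} gives $R/R_0=(1+\eta)/(1/W+\eta)$. This tends to $W$ as $\eta\to0$.
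\end{proof}

\subsection{Generalization to non-linear models}

Could other demand curves, or other ways of combining prices, lead to a worse exponent? We answer this when \emph{CP prices are fixed}, so that only the ISPs play.

Let $D_k(p_k)$ be the demand for application $k$. We assume that it is continuous, non-increasing, positive at $0$ and null from some price $P$ on. Put $D=\sum_kD_k$. Let the combined price $I$ be any continuous non-decreasing function such that
\begin{equation}\label{eq:index}
I(x,\dots,x)=x,\qquad I(\p)\ge\frac1\rho\sum_k\frac{D_k(0)}{D(0)}\,p_k .
\end{equation}
Weighted means with bias at most $\rho$ satisfy \eqref{eq:index}.

\begin{theorem}\label{thm:general}
In this game among $n\ge2$ ISPs, suppose that total demand $D$ is log-concave. Then there is a non-neutral NEP such that $R\ge e^{-1}\rho^{-(n-1)}R_0$ for every neutral NEP. For $\rho\ge\frac{(n+1)^2}{n(n-1)}$, the constant $e^{-1}$ cannot be replaced by $9$.
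\end{theorem}

\begin{proof}
Here $f(\p)=\sum_kp_kD_k(p_k)\le\rho D(0)I(\p)$. So $\Phi:=f^n/I^{n-1}$, extended by $\Phi(0)=0$, is continuous. Capping prices at $P$ does not lower $\Phi$, so it has a global maximizer $\p^*$. Put $R=f(\p^*)>0$. For every tariff $\p$, maximality and the inequality of arithmetic and geometric means give
\[
f(\p)\le R\Big(\frac{I(\p)}{I(\p^*)}\Big)^{1-1/n}\le\frac Rn+\Big(1-\frac1n\Big)\frac{R}{I(\p^*)}\,I(\p).
\]
By Lemma~\ref{lem:group}, whose proof does not use linearity, it is a NEP for all ISPs to play $\p^*$.

Let $x$ be the common price at a neutral NEP. For $0<y<x$, Lemma~\ref{lem:group} gives $D(y)\le D(x)\big(1+\frac{x-y}{ny}\big)$. By log-concavity,
\[
\frac{\log D(0)-\log D(x)}{x}\le\frac{\log D(y)-\log D(x)}{x-y}\le\frac1{ny}.
\]
Letting $y\to x$ yields $D(x)\ge e^{-1/n}D(0)$. The bound now follows from
\[
R\,(\rho D(0))^{n-1}\ge\Phi(\p^*)\ge\Phi(x,\dots,x)=R_0D(x)^{n-1}.
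\]

For the last claim, take linear demands and fix CP prices at $0$. This is \eqref{eq:cp} with $c=1$, so our analysis of the ISPs applies with $\nu=n$. The examples of Theorem~\ref{thm:rho} have linear total demand, and in them $\rho^{n-1}R/R_0$ approaches
\[
\Big(\frac{n+1}{2n}\Big)^3\Big(1+\frac1n\Big)^{n-1}\Big(1+\frac2{n-1}\Big)^{n-1}\le\frac{27}{64}\,e^3<9 .\qedhere
\]
\end{proof}

\section{Web and P2P traffic}
\label{sec:two}

So far we were free to choose the weights. We now return to strategic CPs and use exactly the specification of \cite{ack}. After normalization, web traffic has $(d,v)=(\alpha,\gamma)$ and P2P traffic has $(d,v)=(1-\alpha,1)$, where $\alpha\ge1/2$ and $\gamma<1$. Their weights are $\sqrt{\alpha\gamma}$ and $1-\sqrt{\alpha\gamma}$. The experiments of \cite{ack} take $\alpha=0.8$ and $\gamma=0.3$.

\begin{theorem}\label{thm:two}
With these weights, and for any $m\ge1$:
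\begin{itemize}
\item[(a)] If $\alpha=0.8$, $\gamma=0.3$ and $n\ge11$, each setting has exactly one NEP, and $R/R_0=45/121$. Both demands, and the revenues of all CPs, are higher in the non-neutral setting.
\item[(b)] For every $n\ge3$, there are $\alpha>1/2$ and $\gamma<1$ such that each setting has exactly one NEP, and $R/R_0<4/\nu^2$.
\end{itemize}
\end{theorem}

By (b), the weights of \cite{ack} already come within a factor of $4$ of the worst case for two applications.

\begin{proof}
\emph{Neutral setting.} Let $\bv=\alpha\gamma+1-\alpha$. We claim that there is exactly one NEP, with $p=c\bv/(n+c)$ and $R_0=\theta\bv^2$, provided that
\begin{equation}\label{eq:exist}
\frac c{n+c}<\gamma,\qquad\frac{(1-\alpha)(1-\gamma)}{n-1}\le\frac{\bv}{n+1}.
\end{equation}
The first condition forces $A$ to contain both applications in \eqref{eq:neutral}, which gives uniqueness. At this candidate each ISP earns $p^2$. By \eqref{eq:neutralbr}, we need only check deviations $x$ at which web demand is null. By \eqref{eq:cp}, P2P demand is then at most $(1-\alpha)c(1-\gamma)$. The deviator's share is below $p/((n-1)x)$, so it earns at most $(1-\alpha)c(1-\gamma)p/(n-1)\le p^2$. This proves the claim. Condition \eqref{eq:exist} holds in case (a), and whenever $\gamma$ is close enough to $1$.

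\emph{Non-neutral setting.} For $t\ge r_2$,
\begin{equation}\label{eq:quad}
H(t)=(\kappa-1)Mt^2-\nu(\mu_1+\mu_2r_2)\,t+\kappa(\mu_1+\mu_2r_2^2).
\end{equation}
The discriminant of this quadratic is negative iff
\begin{equation}\label{eq:disc}
\nu^2\mu_1\mu_2(r_2-1)^2>M(\mu_1+\mu_2r_2^2).
\end{equation}
In that case $F>0$ on $[r_2,\infty)$. Since $F(t)=\mu_1\varphi(1-1/t)$ on $[1,r_2]$, it follows that $r_2>t_0$ and that the market collapses. Hence $R/R_0=\mu_1/\bv^2$.

(a) Application $1$ is the web. We have $\mu_1=0.072$, $\mu_2=0.2$, $\bv=0.44$ and $r_2=\sqrt6-6/5\in(1.249,1.25)$. As $\nu>11$, the left side of \eqref{eq:disc} exceeds $0.108$, while the right side is below $0.105$. So $R/R_0=0.072/0.44^2=45/121$. The ISPs charge $0.3\,c/(n+c)$ for web traffic and nothing for P2P traffic. Both prices are below the neutral price $0.44\,c/(n+c)$, so demands and CP revenues rise.

(b) At $\gamma=1$, application $1$ is P2P, with $\mu_1=1-\alpha$, $\mu_2=\alpha$ and $r_2=1+1/\sqrt\alpha$. Condition \eqref{eq:disc} becomes $\nu^2(1-\alpha)>2(1+\sqrt\alpha)$. It holds at $1-\alpha=4/\nu^2<1/2$, and therefore for a slightly smaller value of $1-\alpha$, which we fix. By continuity, \eqref{eq:disc} and the inequality $(1-\alpha)/\bv^2<4/\nu^2$ both persist for $\gamma$ slightly below $1$.
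\end{proof}

Table~\ref{tab} shows how the reversal in (a) comes about. The bias is only about $1.25$. For small $n$, the gain stays close to its unbiased value of $40.5\%$, which is consistent with the weak effect of competition reported in \cite{ack}. It then falls quickly, and at $n=11$ no interior NEP is left.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n=m$&2&5&8&9&10&$\ge11$\\
\hline
$R^*/R_0-1$&$+40\%$&$+34\%$&$+19\%$&$+10\%$&$-5\%$&$-63\%$\\
\hline
\end{tabular}
\caption{Rounded change in ISP revenue at the best non-neutral NEP, for $\alpha=0.8$ and $\gamma=0.3$. Entries with $n\le10$ are evaluated at the larger root of \eqref{eq:quad}.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:concl}

We found all NEPs of the differential pricing game of \cite{ack}, for any number of applications with equally many CPs each. The finding that ISPs gain, by a proportion independent of competition, is exact when users weigh prices by traffic volume and the neutral price excludes no application. It cannot be extended to biased weights. What can be guaranteed to the ISPs is the fraction $\nu^{-2(K-1)}$ of their neutral revenue with $K$ applications, and the fraction $W$ with bias at most $\rho$, for $\rho\ge\rho_0$. Neither fraction can be improved. In the extremal markets, neutrality protects the ISPs from each other.

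\subsection{Future Work}

We have not determined the exact worst case for $1<\rho<\rho_0$, where it lies between $1/8$ and $1$, nor when $K$ and $\rho$ are bounded together. Mixed equilibria and CP groups of unequal sizes are not covered. Our proofs also rely on shares being inversely proportional to the combined price, and it would be useful to know which other stickiness functions allow a cascade.

\begin{thebibliography}{99}

\bibitem{ack} E. Altman, S. Caron and G. Kesidis. Application neutrality and a paradox of side payments. arXiv:1008.2267, 2010.

\bibitem{six} E. Altman, P. Bernhard, S. Caron, G. Kesidis, J. Rojas-Mora and S. Wong. A study of non-neutral networks with usage-based prices. arXiv:1006.3894, 2010.

\bibitem{av} M. Armstrong and J. Vickers. Competitive price discrimination. \emph{RAND Journal of Economics} 32, 2001.

\bibitem{bayat} N. Bayat, R. Ma, V. Misra and D. Rubenstein. Zero-rating and net neutrality: who wins, who loses? arXiv:2003.13371, 2020.

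\bibitem{bcw} D. Bergemann, F. Castro and G. Weintraub. Third-degree price discrimination versus uniform pricing. arXiv:1912.05164, 2019.

\bibitem{bliss} C. Bliss. A theory of retail pricing. \emph{Journal of Industrial Economics} 36, 1988.

\bibitem{corts} K. Corts. Third-degree price discrimination in oligopoly: all-out competition and strategic commitment. \emph{RAND Journal of Economics} 29, 1998.

\bibitem{hf} T. Harks and P. von Falkenhausen. Robust quantitative comparative statics for a multimarket paradox. arXiv:1307.5617, 2013.

\bibitem{holmes} T. Holmes. The effects of third-degree price discrimination in oligopoly. \emph{American Economic Review} 79, 1989.

\bibitem{io} R. Inderst and M. Obradovits. Loss leading with salient thinkers. \emph{RAND Journal of Economics} 51, 2020.

\bibitem{johnson} J. P. Johnson. Unplanned purchases and retail competition. \emph{American Economic Review} 107, 2017.

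\bibitem{kes} G. Kesidis. Side-payment profitability under convex demand-response modeling congestion-sensitive applications. arXiv:1110.1779, 2011.

\bibitem{tv} J.-F. Thisse and X. Vives. On the strategic choice of spatial price policy. \emph{American Economic Review} 78, 1988.

\bibitem{vives} X. Vives. \emph{Oligopoly Pricing: Old Ideas and New Tools}. MIT Press, 1999.

\end{thebibliography}

\end{document}
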